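# SPECTRAL BIAS AT FINITE SAMPLE SIZE AND FINITE WIDTH: A SHORT PROOF FROM A SINGLE COSINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof that the Neural Tangent Kernel (NTK) of a shallow ReLU network on the unit circle stays nearly diagonal on the low Fourier modes. The entrywise error is $O(n^{-1/2})$ for $n$ sample points and $O(m^{-1/2})$ at width $m$. The result is due to Anonymous (2027), whose proof uses two forms of Bernstein's inequality, McDiarmid's inequality and Orlicz norms. We observe that the kernel, the Fourier modes and their products are all mixtures of cosines, so every sampling estimate follows from $\mathbb E e^{t\cos U}\le e^{t^2/4}$ for a uniform angle $U$. The width estimate follows from the trace of one neuron. Markov's inequality is the only tail bound we invoke, and the closed form of the kernel is never needed. All four original bounds come out stronger, and the unspecified constant in the width bound can be taken to be $4$. In a separate supplement we recover the expected initial velocity of the kernel and evaluate it at every frequency.

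## 1 INTRODUCTION

Networks trained by gradient descent tend to fit coarse features of a target before fine ones (Rahaman et al., 2019). For very wide networks this *spectral bias* has a linear explanation. The residual solves $\partial_t r_t=-T_\infty r_t$, where $T_\infty$ is the integral operator of the limiting NTK (Jacot et al., 2018). On the uniform circle $T_\infty$ is a convolution, so each frequency decays at a rate of its own.

A finite sample or a finite width destroys the convolution structure. Anonymous (2027), cited below as SB, shows that the damage on the low frequencies is small. This is the main theoretical result of SB, and it has two parts: SB Theorem 4 bounds three sampling errors, and SB Theorem 5 bounds one width error. Each error receives its own concentration argument. Two need range and variance estimates for Bernstein's inequality. One is a double sum, which needs an expectation calculation and McDiarmid's inequality. The last needs Bernstein's inequality in the $\psi_1$ norm.

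We ask how much of this the circle requires. Every nonconstant cosine of a uniform angle has the same distribution, whatever its frequency and phase. Convexity therefore reduces the sampling problem to a single scalar random variable.

**Contributions.**

- **One estimate for all three sampling errors (Section 4.1).** Two errors are direct instances of one lemma on cosine mixtures. The third follows from those two by a matrix identity. No variance, bounded-difference constant or expectation of a double sum is computed.
- **A trace bound for the width error (Section 4.2).** A few lines give SB Theorem 5 with an explicit constant.
- **The initial velocity at all frequencies (Section 5).** This supplement reproves SB Theorems 13 and 15. The main proof does not use it.

## 2 Related work

**Spectra on the circle and sphere.** Basri et al. (2019) compute the Fourier eigenvalues when only the hidden layer is trained, and SB includes the output layer. Both integrate a closed-form kernel. We read the eigenvalues from squared Fourier coefficients of the activation, a known device on spheres (Bach, 2017; Bietti & Mairal, 2019).

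**Concentration of sampled operators.** Rosasco et al. (2010) simplify spectral approximation results by using a concentration inequality in Hilbert space. Cao et al. (2020) bound the Gram matrix of sampled NTK eigenfunctions entrywise, up to an unspecified constant. The only earlier proof we know of the four bounds treated here is that of SB. From it we keep the conditioning on one sample point, the decomposition into neurons, and the idea of dominating a neuron by Gaussian squares.

**Cosines and sub-Gaussian variables.** Writing a kernel as a mixture of cosines underlies random Fourier features (Rahimi & Recht, 2007), which Shen et al. (2020) use to prove tail bounds for V-statistics. The rules in our Lemma 2 are classical (Buldygin & Kozachenko, 1980), and Pisier (2016) surveys sub-Gaussian variables in Fourier analysis. The bound for $\cos U$ is also known, as the arcsine case of a result on symmetric Beta laws (Marchal & Arbel, 2017). The Taylor expansion in Appendix C is the usual step behind Bernstein-type bounds (Boucheron et al., 2013). We prove each of these facts where we use it.

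**Kernel motion.** Dyer & Gur-Ari (2019) and Hanin & Nica (2019) study the expected change of the NTK at finite width. The parity argument and the endpoint differentiation in Appendix D come from SB.

## 3 Setup and the limiting operator

### 3.1 Network and one-neuron kernel

Let $\mu$ be the uniform probability measure on $[0,2\pi)$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and put $x(\varphi)=(\cos\varphi,\sin\varphi)$. The network is

$$f_m(x;\theta)=m^{-1/2}\sum_{i=1}^m a_i\,\sigma(w_i^\top x+b_i),\qquad \sigma(u)=\max\{u,0\}.$$

All parameters are trainable. Initially $b_i=0$, and the $a_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,I_2)$ are independent.

For one neuron write $w=\rho\,x(\psi)$. Then $a,\rho,\psi$ are independent, $\psi$ is uniform, and $\mathbb E\rho^2=2$. Let $s=\sigma(\cos)$ and $h=\mathbf 1\{\cos>0\}$, so that $\|s\|^2=\frac14$ and $\|h\|^2=\frac12$. At initialization the tangent feature $J(\varphi)=\nabla_{(a,w,b)}\big[a\,\sigma(w^\top x(\varphi)+b)\big]\in\mathbb R^4$ satisfies

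$$J(\varphi)^\top J(\varphi')=\rho^2s(\varphi-\psi)s(\varphi'-\psi)+a^2h(\varphi-\psi)h(\varphi'-\psi)\big(1+\cos(\varphi-\varphi')\big).\tag{1}$$

The frozen width-$m$ NTK is the average of $m$ independent copies of (1), and $T_0^{(m)}$ is its integral operator. By the law of large numbers, the limiting NTK $\Theta(\varphi-\varphi')$ is the expectation of (1). Its operator is $T_\infty$, and $\kappa=\sup|\Theta|$.

### 3.2 The kernel as a mixture of cosines

Fix $K\ge1$ and $d=2K+1$. Let $\phi_1,\dots,\phi_d$ list the orthonormal modes $1$, $\sqrt2\cos k\varphi$ and $\sqrt2\sin k\varphi$ for $1\le k\le K$. We write $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix.

**Lemma 1** (Cosine expansion). *There are numbers $\lambda_k=\lambda_{-k}\ge0$ such that*

$$\Theta(\gamma)=\sum_{k\in\mathbb Z}\lambda_k\cos k\gamma\quad\text{for all }\gamma,\qquad \sum_{k\in\mathbb Z}\lambda_k=\Theta(0)=\kappa=\tfrac32 .$$

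*Each mode of frequency $k$ is an eigenfunction of $T_\infty$ with eigenvalue $\lambda_k$.*

Appendix A derives this from Parseval's identity. As in SB, $\lambda_p$ with a basis index $p$ denotes the eigenvalue of $\phi_p$.

## 4 Concentration at finite sample size and frozen finite width

### 4.1 Finite-sample bounds

Draw $\varphi_1,\dots,\varphi_n$ independently from $\mu$, and define

$$\Phi_{ip}=\phi_p(\varphi_i),\qquad A_{ij}=\tfrac1n\Theta(\varphi_i-\varphi_j),\qquad G=\tfrac1n\Phi^\top\Phi,\qquad H=\tfrac1n\Phi^\top A\Phi .$$

Let $\Lambda^{(n)}$ be the diagonal matrix with entries $\lambda_p^{(n)}=(1-\frac1n)\lambda_p+\frac1n\Theta(0)$. These entries lie in $[0,\kappa]$.

**Theorem 1** (Sampling; strengthens SB Theorem 4). *We have $\mathbb EH=\Lambda^{(n)}$, and for all $n\ge1$ and $\varepsilon>0$,*

$$\mathbb P\big(\|G-I_d\|_{\max}\ge\varepsilon\big)\le d(d+1)\,e^{-n\varepsilon^2/4},\tag{2}$$

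$$\mathbb P\big(\|A\Phi-\Phi\Lambda^{(n)}\|_{\max}\ge\varepsilon\big)\le 2nd\,e^{-n\varepsilon^2/(2\kappa^2)},\tag{3}$$

$$\mathbb P\big(\|H-\Lambda^{(n)}\|_{\max}\ge\varepsilon\big)\le d(d+1)\,e^{-n\varepsilon^2/(16\kappa^2)}.\tag{4}$$

*Hence, for $\delta\in(0,1)$, outside one event of probability at most $\delta$, each of the three errors is $O\big(\sqrt{\log(nd/\delta)/n}\big)$.*

The proof is given in Appendix B.

### 4.2 Frozen finite-width bounds

Let $B_m^{(K)}$ be the $d\times d$ matrix with entries $\langle\phi_p,T_0^{(m)}\phi_q\rangle$, and let $\Lambda_K=\operatorname{diag}(\lambda_p)$.

**Theorem 2** (Width; strengthens SB Theorem 5). *We have $\mathbb EB_m^{(K)}=\Lambda_K$, and for all $m\ge1$ and $\varepsilon>0$,*

$$\mathbb P\big(\|B_m^{(K)}-\Lambda_K\|_{\max}\ge\varepsilon\big)\le d(d+1)\exp\Big(-m\min\Big\{\frac{\varepsilon^2}{16},\frac\varepsilon8\Big\}\Big).\tag{5}$$

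*Hence, with $L=\log(d(d+1)/\delta)$, the error is at most $\max\{4\sqrt{L/m},\,8L/m\}$ with probability at least $1-\delta$.*

The proof is given in Appendix C. The table compares the exponents with those of SB.

| Error | Tool in SB | Exponent in SB | Exponent here |
|---|---|---|---|
| $G-I_d$ | Bernstein | $n\varepsilon^2/(4+\frac43\varepsilon)$ | $n\varepsilon^2/4$ |
| $A\Phi-\Phi\Lambda^{(n)}$ | conditional Bernstein | $n\varepsilon^2/(2\kappa^2+2\kappa\varepsilon)$ | $n\varepsilon^2/(2\kappa^2)$ |
| $H-\Lambda^{(n)}$ | McDiarmid | $n\varepsilon^2/(32\kappa^2)$ | $n\varepsilon^2/(16\kappa^2)$ |
| $B_m^{(K)}-\Lambda_K$ | $\psi_1$ Bernstein | $cm\min\{\varepsilon^2/32^2,\varepsilon/32\}$ | $m\min\{\varepsilon^2/16,\varepsilon/8\}$ |

Our exponents are at least as large for every $\varepsilon$, with $c=4$ in the last row. The first two prefactors equal those of SB. In the last two, $d(d+1)$ replaces the larger $2d^2$. Theorems 1 and 2 therefore contain the original statements in full.

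## 5 The moving kernel at initialization

Train by gradient flow on $\mathcal L=\frac12\|f_m-y\|^2$, where $y\in L^2(\mu)$ is deterministic. For a continuous function $g$ on the circle, let $q_g=\langle g,T^{(m)}g\rangle$, with $T^{(m)}$ the NTK operator at the current parameters. Its initial velocity is $\dot q_g=-\nabla q_g^\top\nabla\mathcal L$, evaluated at initialization.

For one neuron put $v=(w,b)$, $z=(x,1)$, $s_v=\sigma(v^\top z)$ and $h_v=\mathbf 1\{v^\top z>0\}$. Also put $V[f]=\langle f,h_vz\rangle^\top z$ and $\varphi^\pm=\psi\pm\pi/2$.

**Theorem 3** (Expected velocity; extends SB Theorems 13 and 15). *For every target $y$ we have $\mathbb E\dot q_g=-D(g)/m$, where*

$$D(g)=\mathbb E\Big[2\langle g,s_v\rangle\langle g,h_vV[s_v]\rangle+2\|s_v\|^2\langle g,h_vV[g]\rangle+\frac3{\pi\rho}\sum_\pm\big(g\,V[s_v]\,V[g]\big)(\varphi^\pm)\Big].\tag{6}$$

*If $g\ge0$ and $g\not\equiv0$, then $D(g)>0$. The average $D_k$ of $D$ over the modes of frequency $k$ is*

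$$D_0=\frac14+\frac7{\pi^2},\qquad D_1=\frac3{16}+\frac7{2\pi^2},\qquad D_k=\begin{cases}\dfrac{k^2+2}{\pi^2(k^2-1)^2},&k\ge2\text{ even},\\[2mm]\dfrac1{\pi^2k^2},&k\ge3\text{ odd}.\end{cases}$$

*For the centered model $f_\theta-f_{\theta(0)}$, we have instead $\mathbb E\dot q_g=0$.*

SB evaluates $D_0$ and $D_1$. The other values show that, without centering, the expected initial velocity is negative at every frequency. Appendix D contains the proof.

## 6 Discussion and Conclusion

The cosine argument removes calculations without losing constants. The obvious shortcut does lose them. Hoeffding's inequality with $|\phi_p\phi_q|\le2$ and $|\Theta\phi_p|\le\sqrt2\kappa$ gives the exponents $n\varepsilon^2/8$ and $n\varepsilon^2/(4\kappa^2)$, which are weaker than those of SB for small $\varepsilon$. SB gains the factor of two through variance estimates. Here it is already contained in the bound for $\cos U$.

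The sampling proof is where the method changes most. The width proof keeps the outline of SB, with a trace in place of pointwise kernel bounds and Orlicz norms. Our sampling argument uses the uniform measure and the nonnegative cosine expansion of the kernel. Both belong to the setting of the theorem, but Bernstein's inequality remains the more portable tool outside that setting.

### REPRODUCIBILITY STATEMENT

Appendices A–C contain the whole proof of Theorems 1 and 2. No result of SB is assumed, and no claim rests on an experiment.

## A Proof of the cosine expansion

*Proof of Lemma 1.* For a real even $f\in L^2(\mu)$, put $\hat f_k=\langle f,\cos(k\,\cdot)\rangle$. Parseval's identity, applied to two translates of $f$, gives

$$\int f(\varphi-\psi)f(\varphi'-\psi)\,d\mu(\psi)=\sum_{k\in\mathbb Z}\hat f_k^{\,2}\cos k(\varphi-\varphi').$$

Take the expectation of (1) using this identity for $s$ and $h$. Since $2\cos\gamma\cos k\gamma=\cos(k-1)\gamma+\cos(k+1)\gamma$, we obtain the expansion with

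$$\lambda_k=2\hat s_k^2+\hat h_k^2+\tfrac12\big(\hat h_{k-1}^2+\hat h_{k+1}^2\big)\ge0 .\tag{7}$$

Nonnegativity gives $\kappa=\Theta(0)=\sum_k\lambda_k=2\|s\|^2+2\|h\|^2=\frac32$. Integrating the series term by term against a mode gives the eigenvalue claim. □

## B Proof of the finite-sample bounds

### B.1 Mixtures of cosines

Say that a random variable $X$ has **scale** $\tau$ if $\mathbb Ee^{tX}\le e^{\tau^2t^2/4}$ for all real $t$. In that case $cX$ has scale $|c|\tau$.

**Lemma 2** (Rules for scales).

1. *Scales add in any absolutely convergent sum, whatever the dependence between the terms.*
2. *Squared scales add in a finite sum of independent terms.*
3. *If $X$ has scale $\tau>0$, then $\mathbb EX=0$ and $\mathbb P(|X|\ge\varepsilon)\le2e^{-\varepsilon^2/\tau^2}$.*

*Proof.* For rule 1, let $X_j$ have scale $\tau_j>0$, with $\tau=\sum_j\tau_j<\infty$. By convexity,

$$\mathbb Ee^{t\sum_jX_j}\le\sum_j\frac{\tau_j}\tau\,\mathbb Ee^{t\tau X_j/\tau_j}\le e^{\tau^2t^2/4}.$$

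For rule 2, the expectation factorizes. For rule 3, Jensen's inequality gives $t\,\mathbb EX\le\tau^2t^2/4$ for all $t$, so $\mathbb EX=0$. The tail bound is Markov's inequality for $e^{\pm tX}$ at $t=2\varepsilon/\tau^2$. □

Say that a function $f$ has **weight** $W$ if

$$f(\varphi)=\sum_jc_j\cos(k_j\varphi+\beta_j),\qquad k_j\in\mathbb Z,\qquad \sum_j|c_j|\le W .$$

Weights multiply under products, because a product of two cosines is the average of two cosines. Every $\phi_p$ has weight $\sqrt2$. By Lemma 1, every translate of $\Theta$ has weight $\kappa$.

**Lemma 3** (Weight controls scale). *If $f$ has weight $W$ and $I\subseteq\{1,\dots,n\}$, then $\frac1n\sum_{i\in I}\big(f(\varphi_i)-\int f\,d\mu\big)$ has scale $W/\sqrt n$.*

*Proof.* Let $U\sim\mu$. For an integer $k\neq0$, the variable $\cos(kU+\beta)$ has the law of $\cos U$. Its odd moments vanish and its moment of order $2\ell$ is $4^{-\ell}\binom{2\ell}{\ell}$. It therefore has scale $1$:

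$$\mathbb Ee^{t\cos U}=\sum_{\ell\ge0}\frac{(t^2/4)^\ell}{(\ell!)^2}\le e^{t^2/4}.$$

Subtracting $\int f\,d\mu$ from $f$ deletes exactly the terms with $k_j=0$. By rule 1, $f(U)-\int f\,d\mu$ has scale $W$. Rule 2 finishes the proof. □

### B.2 The three errors

*Proof of Theorem 1.* We find the scale of each entry.

*The Gram matrix.* The function $\phi_p\phi_q$ has weight $2$ and integral $\delta_{pq}$. By Lemma 3, each entry of $G-I_d$ has scale $2/\sqrt n$.

*The action on a mode.* Put $\Delta=A\Phi-\Phi\Lambda^{(n)}$. The diagonal of $A$ cancels the term $\Theta(0)/n$ of $\lambda_p^{(n)}$, which leaves

$$\Delta_{ip}=\frac1n\sum_{j\ne i}\big(\Theta(\varphi_i-\varphi_j)\phi_p(\varphi_j)-\lambda_p\phi_p(\varphi_i)\big).$$

The function $\Theta(\varphi_i-\cdot)\,\phi_p$ has weight $\sqrt2\kappa$ and integral $\lambda_p\phi_p(\varphi_i)$. By Lemma 3, $\Delta_{ip}$ has scale $\sqrt2\kappa/\sqrt n$ conditionally on $\varphi_i$, and hence also unconditionally.

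*The compressed operator.* From the definitions,

$$H-\Lambda^{(n)}=\tfrac1n\Phi^\top\Delta+(G-I_d)\Lambda^{(n)}.$$

The $(p,q)$ entry of the first term is the average over $i$ of $\phi_p(\varphi_i)\Delta_{iq}$. Given $\varphi_i$, the factor $\phi_p(\varphi_i)$ is a constant of modulus at most $\sqrt2$, so each of these products has scale $2\kappa/\sqrt n$. The entries of the second term have the same scale, because $0\le\lambda_q^{(n)}\le\kappa$. By rule 1, each entry of $H-\Lambda^{(n)}$ has scale $4\kappa/\sqrt n$.

Rule 3 now gives $\mathbb EH=\Lambda^{(n)}$ and a tail bound for every entry. A union bound over the $nd$ entries of $\Delta$ gives (3). A union bound over the $d(d+1)/2$ upper-triangular entries of each symmetric matrix gives (2) and (4). For the last assertion, choose $\varepsilon$ in each bound so that its right side equals $\delta/3$. □

## C Proof of the finite-width bound

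*Proof of Theorem 2.* The $(p,q)$ entry of $B_m^{(K)}$ is the average of $m$ independent copies of $\xi=\langle\phi_p,J\rangle^\top\langle\phi_q,J\rangle$. By Cauchy–Schwarz, both vectors have squared length at most $\int|J|^2d\mu$, the trace of the one-neuron operator. By (1),

$$|\xi|\le Y:=\int|J|^2\,d\mu=\tfrac14\rho^2+a^2 .$$

Fubini's theorem gives $\mathbb E\xi=\langle\phi_p,T_\infty\phi_q\rangle=(\Lambda_K)_{pq}$.

We have $\mathbb EY=\frac32$. The formula $\mathbb Ee^{ua^2}=(1-2u)^{-1/2}$, valid for $u<\frac12$, applies to $a$ and to both coordinates of $w$. It gives $\mathbb Ee^{Y/4}=\frac87\sqrt2$. Comparing power series term by term, we obtain for $|t|\le\frac14$

$$\mathbb E\big[e^{t\xi}-1-t\xi\big]\le16t^2\,\mathbb E\big[e^{Y/4}-1-\tfrac Y4\big]=16t^2\big(\tfrac87\sqrt2-\tfrac{11}8\big)\le4t^2 .$$

Thus $\mathbb Ee^{t\xi}\le1+t\,\mathbb E\xi+4t^2\le e^{t\mathbb E\xi+4t^2}$.

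Take $t=\min\{\varepsilon/8,1/4\}$. By independence and Markov's inequality, the entry deviates from its mean by at least $\varepsilon$ with probability at most

$$2e^{-m(t\varepsilon-4t^2)}\le2e^{-mt\varepsilon/2}.$$

A union bound over the upper triangle gives (5), and solving for $\varepsilon$ gives the last assertion. □

## D Proof of the velocity formula

*Proof of Theorem 3.* We have $q_g=\frac1m\sum_iQ(a_i,v_i)$, where

$$Q=|\langle g,J\rangle|^2=\langle g,s_v\rangle^2+a^2|\langle g,h_vz\rangle|^2 .$$

For $|b|<\rho$, the endpoints $\psi\pm\arccos(-b/\rho)$ of the active arc are smooth in $v$, so $Q$ is $C^1$ there. At $b=0$ the function $v^\top z$ crosses zero at $\varphi^\pm$ with slope of modulus $\rho$. For continuous $F$, the Leibniz rule then gives

$$\nabla_v\langle F,s_v\rangle=\langle F,h_vz\rangle,\qquad\nabla_v\langle F,h_v\rangle=\frac1{2\pi\rho}\sum_\pm F(\varphi^\pm)z(\varphi^\pm).\tag{8}$$

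*Step 1: each neuron sees only its own output.* Let $r_0$ be the initial residual. The chain rule gives

$$\dot q_g=-m^{-3/2}\sum_i\langle r_0,Z_i\rangle,\qquad Z=\nabla Q^\top J=(\partial_aQ)\,s_v+a\,h_v\,\nabla_vQ^\top z .$$

By (8), $\|Z\|$ is at most $1+\rho^{-1}$ times a polynomial in $|a|$ and $\rho$. Since $\rho$ has density $\rho e^{-\rho^2/2}$, all the expectations below exist.

The function $Q$ is even in $a$, so $Z$ is odd in $a$ and has mean zero. Any part of $r_0$ that is independent of neuron $i$ therefore contributes nothing to $\mathbb E\langle r_0,Z_i\rangle$. In the centered model this is all of $r_0=-y$. Otherwise only $m^{-1/2}a_is_{v_i}$ remains, and $\mathbb E\dot q_g=-D(g)/m$ with

$$D(g)=\mathbb E\big[a\,\|s_v\|^2\,\partial_aQ+a^2\,\nabla_vQ^\top e\big],\qquad e=\langle s_v,z\rangle=(w/4,\ \rho/\pi).\tag{9}$$

Note that $e^\top z=V[s_v]$ and $|\langle g,h_vz\rangle|^2=\langle g,h_vV[g]\rangle$. Inserting (8) into (9), with $\mathbb Ea^2=1$ and $\mathbb Ea^4=3$, gives (6).

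*Step 2: the sign.* Since $z(\varphi)^\top z(\varphi')\ge0$, the operator $V$ preserves nonnegativity. For $g\ge0$, all terms of (6) are therefore nonnegative. The middle term is at least $\frac12\rho^2\langle g,h_v\rangle^2$. Its mean is positive when $g\not\equiv0$, because $\mathbb E\langle g,h_v\rangle=\frac12\int g\,d\mu>0$.

*Step 3: the constants.* The average of $Q$ over the modes of frequency $k$ is $|\int e^{\mathrm ik\varphi}J\,d\mu|^2$, which does not depend on $\psi$. Put $\beta=b/\rho$, and let $\hat s_k,\hat h_k$ now denote the coefficients of $\sigma(\cos+\beta)$ and $\mathbf 1\{\cos+\beta>0\}$. Setting $\psi=0$ shows that the average equals

$$\rho^2S_k(\beta)+a^2R_k(\beta),\qquad S_k=\hat s_k^2,\qquad R_k=\hat h_k^2+\tfrac12\big(\hat h_{k-1}^2+\hat h_{k+1}^2\big).$$

At $b=0$, the direction $e$ changes $\rho$ at rate $\rho/4$ and $\beta$ at rate $1/\pi$. Also $\|s_v\|^2=\rho^2/4$. Hence (9) becomes

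$$D_k=S_k+R_k+\frac{2S_k'+3R_k'}\pi\qquad\text{at }\beta=0 .$$

At $\beta=0$ we have $\hat h_0=\frac12$ and $\hat h_k=\frac{\sin(k\pi/2)}{\pi k}$ for $k\ne0$. Since $s=h\cos$, we have $\hat s_k=\frac12(\hat h_{k-1}+\hat h_{k+1})$. By (8), $\hat s_k'=\hat h_k$ and $\hat h_k'=\frac1\pi\cos(k\pi/2)$. These formulas give the following values.

| $k$ | $S_k$ | $R_k$ | $S_k'=R_k'$ |
|---|---|---|---|
| $0$ | $1/\pi^2$ | $1/4+1/\pi^2$ | $1/\pi$ |
| $1$ | $1/16$ | $1/8+1/\pi^2$ | $1/(2\pi)$ |
| even, $\ge2$ | $\dfrac1{\pi^2(k^2-1)^2}$ | $\dfrac{k^2+1}{\pi^2(k^2-1)^2}$ | $0$ |
| odd, $\ge3$ | $0$ | $1/(\pi^2k^2)$ | $0$ |

Substitution gives the stated values of $D_k$. □

By (7), $\lambda_k=2S_k+R_k$, so the same table also yields the closed-form eigenvalues of SB Theorem 2.
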